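# Representation-Blind Confidence Regions: Wasserstein Profile Inference for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-aware distributionally robust estimation (READ) encodes an external representation in the transport cost of a Wasserstein ball. In linear regression, this cost determines the shape of the associated confidence region. We ask whether the same holds for the ball that defines the READ classifiers, and show that asymptotically it does not.

We first prove a deterministic inequality for the hinge and logistic losses. Up to an explicit relative error, the Wasserstein profile equals a cost-free statistic divided by the dual norm of the parameter. For the hinge loss, this statistic is the empirical excess risk. Calibration removes the dual norm, so all nondegenerate norm costs give asymptotically the same region. For the logistic loss, this holds when the data have full support. The region therefore stays valid under arbitrary data-driven selection among such costs.

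The common logistic region never shrinks at the root-$n$ rate. We determine its rate under finite variance, and its exact shape for Gaussian covariates, where its diameter has order $\sqrt{\log n/n}$. Finally, forbidding the transport of high-leverage observations leaves the robust logistic objective unchanged, and restores both the root-$n$ rate and the influence of the representation.

## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) minimizes the worst-case risk over a transport ball around the empirical distribution. The ball also defines a confidence region, consisting of the parameters that are optimal for some distribution in it. Robust Wasserstein profile inference (RWPI) chooses the radius so that this region has a prescribed coverage (Blanchet et al., 2019).

Wang, Si and Liu (2025) bring external knowledge into this construction. Their method, READ, charges extra for perturbations that change a given representation $\Theta^\top X$. In linear regression, the region then narrows along $\mathrm{col}(\Theta)$ and widens across it, which improves its coverage of future populations.

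READ is also formulated for logistic regression and support vector machines. There the tractable estimator comes from an unsquared, order-one cost, whereas the inferential theory is developed for the squared cost and smooth losses. This leaves a basic question: *does the representation shape the confidence region of the ball that defines the READ classifier?*

To make a classifier optimal, an adversary can change the features that enter the score. It can also change the margins, and thereby reweight the observations. The second method dominates when the loss has a kink, or when observations of high leverage lie near the decision boundary. The price of a unit change in margin is a single number, common to all observations. The transport cost then acts only through that number, and calibration cancels it.

### 1.1 Related Works

**Wasserstein Profile Inference.** For squared costs, Blanchet et al. (2022) proved that the region has a root-$n$ limit whose shape depends on the ground norm. Wang et al. (2025) extended this result to representation-aware costs. Lin et al. (2024) obtained higher-order expansions for Mahalanobis costs, and Xu et al. (2026) used data-adaptive transport matrices in principal component analysis. Our results concern a different ball and contradict none of these.

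**Order-One Costs.** For logistic regression with an $\ell_q$ cost, Blanchet et al. (2019) expressed the limit of the profile at the true parameter as the support function of an implicitly defined set. They calibrated the radius by an upper bound, the norm of a $d$-dimensional Gaussian vector. At the true parameter and for those costs, our logistic limit law amounts to evaluating their set. Our main results describe the entire region, including scales larger than $n^{-1/2}$.

Si et al. (2021) studied discontinuous fairness constraints for a fixed classifier. They reduced the projection to a linear program that moves mass to the decision boundary, and found an $n^{-1}$ scaling. Our upper bound for the hinge loss uses the same kind of move.

**Margins and Leverage.** The worst-case *risk* of a fixed classifier is known to reduce to its margins (Shafieezadeh-Abadeh et al., 2015; Yam and Lau, 2026). Its *optimality* is a $d$-dimensional condition, for which such a reduction can fail, as Theorem 4.5 shows. Our rate is a weighted version of the resilience modulus of Steinhardt et al. (2018). Limiting the influence of high-leverage points is classical in robust logistic regression (Carroll and Pederson, 1993).

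### 1.2 Our Contributions

**Independence of the Cost.** Theorem 3.1 compares the profile with a cost-free statistic at any sample size and in any dimension. Theorem 4.1 deduces that the regions of all nondegenerate costs agree asymptotically, simultaneously over the costs.

**Post-Selection Validity.** Wang et al. (2025, Proposition B.1) justify tuning the cost in linear regression, for a finite candidate set with a unique limiting optimizer. They leave logistic regression aside. For the order-one ball, Corollary 4.1 covers both classification losses and needs neither condition.

**Sharp Size and Shape.** Theorem 4.3 gives matching upper and lower bounds on the diameter of the logistic region. Theorem 4.4 identifies its limit for Gaussian covariates.

**A Representation-Aware Repair.** Theorem 4.5 gives a smaller ball with the same robust objective. Its root-$n$ region has, up to constants, the geometry that READ produces in linear regression.

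Section 2 sets up the problem, and Section 3 gives the finite-sample inequality. Section 4 develops the asymptotic theory. Section 5 treats future populations, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Regularized Classifiers as WDRO

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb B$ for its closed unit ball. The abbreviation w.h.p. means with (inner) probability tending to one. Positive constants $c,C$ may change from line to line.

An *extended norm* $g$ is a norm on a subspace of $\mathbb R^d$, extended by $+\infty$. Its dual seminorm is $\varphi(\xi)=\max_{g(\Delta)\le1}\xi^\top\Delta$. For $\Theta=[\theta_1,\dots,\theta_m]$, $\Lambda=\mathrm{diag}(\lambda_j)$ with $\lambda_j\in[0,\infty]$, and Hölder conjugates $p,q$, READ uses
$$g(\Delta)^2=\|\Delta\|_q^2+\sum_j\lambda_j(\theta_j^\top\Delta)^2,\qquad \varphi(\beta)^2=\min_\kappa\big\{\|\beta-\Theta\kappa\|_p^2+\|\kappa\|^2_{\Lambda^{-1}}\big\}.$$

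For covariates $X$ and a label $Y\in\{-1,1\}$, put $Z=YX$. Let $\mathbb P_n$ be the empirical law of $z_1,\dots,z_n$, and write $\mathbb P_nf$ for the sample mean of $f$. The loss at margin $\mu$ is either $\ell(\mu)=(1-\mu)^+$ or $\ell(\mu)=\log(1+e^{-\mu})$. Let $L_n(\beta)=\mathbb P_n\ell(\beta^\top Z)$, with minimizer $\hat\beta$.

Labels are not transported. A *perturbation* is therefore a law $\pi$ of a pair $(Z,\Delta)$ with $Z\sim\mathbb P_n$ and $\mathrm{cost}(\pi)=\mathbb E_\pi g(\Delta)<\infty$. Its risk $L_\pi(\beta)=\mathbb E_\pi\ell(\beta^\top(Z+\Delta))$ satisfies
$$|L_\pi(\beta)-L_n(\beta)|\le\varphi(\beta)\,\mathrm{cost}(\pi).\tag{2.1}$$
This bound is sharp (Blanchet et al., 2019, Theorem 2; Wang et al., 2025, Proposition 2.3):
$$\sup_{\mathrm{cost}(\pi)\le\delta}L_\pi(\beta)=L_n(\beta)+\delta\varphi(\beta).\tag{2.2}$$
The READ classifier $\hat\beta_{\rm READ}$ minimizes (2.2). The profile function and the confidence region of the same ball are
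$$R_n^g(\beta)=\inf\{\mathrm{cost}(\pi):\beta\text{ minimizes }L_\pi\},\qquad \Omega_n^g(\delta)=\{\beta:R_n^g(\beta)\le\delta\}.$$

The score is $h(z;\beta)=w(\beta^\top z)z$, where $w(\mu)=\mathbf 1\{\mu<1\}$ for the hinge loss and $w(\mu)=1/(1+e^\mu)$ for the logistic loss. We put $\bar h_n(\beta)=\mathbb P_nh(Z;\beta)$.

## 3 A Cost-Free Form of the Wasserstein Profile

Fix $\beta\ne0$. For the hinge loss, let $\Pi_\beta$ be the identity and define
$$G_\beta(\xi)=L_n(\beta)-L_n(\beta+\xi).$$
For the logistic loss, let $\Pi_\beta$ be the orthogonal projection onto $\beta^\perp$, put $v_\beta=\beta/\|\beta\|^2$, and define
$$G_\beta(\xi)=\frac1n\sum_{i=1}^n\inf_{s\in\mathbb R}\big\{\xi^\top h(z_i+sv_\beta;\beta)+|s|\big\}.$$
In both cases $G_\beta$ is concave and $G_\beta(0)=0$. Set
$$M_n(\beta)=\sup_\xi G_\beta(\xi),\qquad A_n(\beta)=\{\xi:G_\beta(\xi)\ge0\}.$$
Neither object involves $g$. For the hinge loss, $M_n(\beta)=L_n(\beta)-\min L_n$. For the logistic loss, $M_n$ is the dual value of the problem of making $\beta$ optimal by moves along $\beta$, at unit price per unit of margin.

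**Theorem 3.1.** *Fix any data set, any extended norm $g$, and $\beta\ne0$. Suppose that $A_n(\beta)$ is bounded and that $\rho:=\sup_{\xi\in A_n(\beta)}\varphi(\Pi_\beta\xi)<\varphi(\beta)$. Then, for both losses,*
$$\frac{M_n(\beta)}{\varphi(\beta)+\rho}\le R_n^g(\beta)\le\frac{M_n(\beta)}{\varphi(\beta)-\rho}.$$

For the hinge loss, $\rho$ is at most the $\varphi$-diameter of the set $\{b:L_n(b)\le L_n(\beta)\}$. Whenever that set is small, the profile of a support vector machine is essentially its excess risk divided by $\varphi(\beta)$.

## 4 Asymptotic Theory

Throughout this section, $d$ is fixed and $n\to\infty$.

**Assumption 4.1.** The observations are i.i.d., $\mathbb E\|X\|^2<\infty$, and $L(\beta)=\mathbb E\ell(\beta^\top Z)$ has a unique minimizer $\beta_*\ne0$.

We write $\mu_*=\beta_*^\top Z$ for the true margin.

**Assumption 4.2.**

(a) For the logistic loss, the support of $Z$ is $\mathbb R^d$.

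(b) For the hinge loss, $\mathbb P(\mu_*=1)=0$, and $L(\beta_*+u)=L(\beta_*)+u^\top\Sigma u/2+o(\|u\|^2)$ for some $\Sigma\succ0$.

Part (a) holds in a logistic model whose covariates have full support. Part (b) is the usual type of condition for asymptotic normality of support vector machines; compare Koo et al. (2008). For the logistic loss, we put $\Sigma=\mathbb E[|w'(\mu_*)|ZZ^\top]$. For both losses,
$$H_n:=\sqrt n\,\bar h_n(\beta_*)\leadsto H\sim\mathcal N(0,\mathrm{Cov}\,h(Z;\beta_*)).$$

### 4.1 Equivalence of Transport Costs

Let $\mathcal G_K$ be the class of extended norms with $\varphi\le K\|\cdot\|$ and $\varphi(\beta_*)\ge1/K$. For READ,
$$\min_\kappa\|\beta-\Theta\kappa\|_\infty\le\varphi(\beta)\le\sqrt d\,\|\beta\|.$$
Hence, if $\beta_*\notin\mathrm{col}(\Theta)$, a single class $\mathcal G_K$ contains the READ costs for all $q\in[1,\infty]$ and all $\Lambda\in[0,\infty]^m$. Since $\varphi(\beta)\ge\|\beta\|^2/g(\beta)$, the same is true of any bounded family of pairs $(\Theta,\Lambda)$, wherever $\beta_*$ lies.

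**Theorem 4.1.** *Suppose Assumptions 4.1 and 4.2(a) hold, and fix $K$ and $\epsilon\in(0,1)$. There are a ball $U$ centered at $\beta_*$ and $\delta_0>0$ such that w.h.p., simultaneously for all $g\in\mathcal G_K$, we have $\Omega_n^g(\delta_0)\subset U$ and*
$$|\varphi(\hat\beta)R_n^g(\beta)-M_n(\beta)|\le\epsilon M_n(\beta)\qquad\text{for all }\beta\in U.$$
*On this event, for all $g,g'\in\mathcal G_K$ with duals $\varphi,\varphi'$, and all $\delta\le\delta_0$,*
$$\Omega_n^g(\delta)\subset\Omega_n^{g'}\Big(\frac{1+\epsilon}{1-\epsilon}\,\frac{\varphi(\hat\beta)}{\varphi'(\hat\beta)}\,\delta\Big).$$

Thus a change of representation, alignment or ground norm asymptotically only relabels the radius. For the hinge loss, this requires Assumption 4.1 alone.

### 4.2 Calibration and Post-Selection Validity

For the logistic weight $w$, let
$$k(\mu)=w(\mu)+\mu w'(\mu),\qquad k_*=\sup_\mu|k(\mu)|\approx1.0998.$$
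Define
$$(a_n,J(x))=\begin{cases}(\sqrt n,\ |\beta_*^\top x|/k_*)&\text{for the logistic loss},\\ (n,\ x^\top\Sigma^{-1}x/2)&\text{for the hinge loss},\end{cases}$$
and let $\eta_\alpha$ be the $(1-\alpha)$-quantile of $J(H)$, where $\alpha\in(0,1)$. From now on, $\hat g\in\mathcal G_K$ is a cost that may depend on the data in any way, and $\hat\varphi$ is its dual.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, uniformly for $u$ in compact sets,*
$$a_n\hat\varphi(\hat\beta)R_n^{\hat g}(\beta_*+n^{-1/2}u)=J(H_n-\Sigma u)+o_p(1).$$

Call a radius $\hat\delta$ *calibrated* if $a_n\hat\varphi(\hat\beta)\hat\delta\to\eta_\alpha$ in probability, and write $\hat\Omega_n=\Omega_n^{\hat g}(\hat\delta)$. For a fixed cost, the exact RWPI radius, which is the $(1-\alpha)$-quantile of $R_n^g(\beta_*)$, is calibrated. For the logistic loss, so is
$$\hat\delta=\frac{z_{1-\alpha/2}}{k_*\sqrt n\,\hat\varphi(\hat\beta)}\Big\{\mathbb P_n\big[(\hat\beta^\top Z)^2w(\hat\beta^\top Z)^2\big]\Big\}^{1/2},$$
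where $z_{1-\alpha/2}$ is the standard normal quantile. This formula needs no simulation and contains no dimension factor.

**Corollary 4.1.** *Suppose Assumptions 4.1 and 4.2 hold and the radius is calibrated.*

1. *For every selection rule $\hat g\in\mathcal G_K$, $\mathbb P(\beta_*\in\hat\Omega_n)\to1-\alpha$.*
2. *Let the cost be fixed. For the hinge loss, $\sqrt n(\hat\beta_{\rm READ}-\hat\beta)\to0$ in probability. For the logistic loss, if $\varphi$ is differentiable at $\beta_*$, the limit is $-\eta_\alpha\Sigma^{-1}\nabla\varphi(\beta_*)/\varphi(\beta_*)$.*

The representation thus affects the logistic point estimator to first order, although it does not affect the region. For the hinge loss, it affects neither.

### 4.3 Size and Shape of the Logistic Region

At the root-$n$ scale, Theorem 4.2 constrains the logistic region in only one direction. To describe the others, put $\omega=1+|\mu_*|$ and
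$$r_n=\sup\big\{\mathbb E[\chi\|Z\|]:0\le\chi\le1,\ \mathbb E[\chi\omega]\le n^{-1/2}\big\}=\min_{b\ge0}\Big\{\frac b{\sqrt n}+\mathbb E(\|Z\|-b\omega)^+\Big\},\tag{4.1}$$
where $\chi$ ranges over functions of $Z$. Carrying an observation across the decision boundary costs about $\omega$ and changes the score by about $\|Z\|$. So $r_n$ measures the change in score that a budget of $n^{-1/2}$ can buy.

**Theorem 4.3.** *For the logistic loss, suppose Assumptions 4.1 and 4.2 hold and the radius is calibrated. There are constants $0<c<C<\infty$ such that*
$$cr_n\le\mathrm{diam}\,\hat\Omega_n\le Cr_n\qquad\text{w.h.p.}$$
*Moreover, $n^{1/2}r_n\to\infty$ and $n^{1/4}r_n\to0$. For nondegenerate Gaussian covariates, $r_n\asymp\sqrt{\log n/n}$. For spherical Student covariates with $\nu>2$ degrees of freedom, $r_n\asymp n^{-\nu/(2\nu+2)}$.*

For Gaussian covariates, the limit can be found exactly. Write $l_n=\sqrt{\log n}$ and $\Pi_*=\Pi_{\beta_*}$. Define an affine bijection onto $\mathbb R\times\beta_*^\perp$ and a convex body in that space by
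$$T_n(\beta)=\sqrt n\,\big(\beta_*^\top\Sigma(\beta-\hat\beta),\ l_n^{-1}\Pi_*\Sigma(\beta-\hat\beta)\big),$$
$$\mathcal S=\overline{\mathrm{conv}}\,\big\{(\pm k(\mu),\,w'(\mu)y):\mu\in\mathbb R,\ y\in\beta_*^\perp,\ \|y\|\le1\big\}.$$
The set $\mathcal S$ is a barrel-shaped body of revolution, of half-height $k_*$ and radius $1/4$. Its profile depends only on the logistic function.

**Theorem 4.4.** *Let $X\sim\mathcal N(0,I_d)$ and $\mathbb P(Y=1\mid X)=1/(1+e^{-\beta_*^\top X})$, with $\beta_*\ne0$. For the logistic loss, a calibrated radius, and every $\epsilon\in(0,1)$,*
$$(1-\epsilon)\eta_\alpha\mathcal S\subset T_n(\hat\Omega_n)\subset(1+\epsilon)\eta_\alpha\mathcal S\qquad\text{w.h.p.}$$
*In particular, $\sqrt{n/\log n}\,\mathrm{diam}\,\hat\Omega_n\to\eta_\alpha/(2\mathbb E|w'(\mu_*)|)$ in probability.*

### 4.4 Restoring Representation Awareness

Observations of high leverage cause both the slow rate and the loss of the representation. This suggests a repair. Fix $\tau>0$, and allow only perturbations with $\Delta=0$ on $\{\|Z\|\ge\tau\}$. All observations still enter the loss. Denote the resulting profile and region by $R_n^{g,\tau}$ and $\Omega_n^{g,\tau}$. Let $\sigma_g$ be the support function of
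$$A_g=\big\{\xi:\xi^\top\{h(z;\beta_*)-h(z+\Delta;\beta_*)\}\le g(\Delta)\text{ for all }\|z\|<\tau,\ \Delta\in\mathbb R^d\big\}.$$

**Theorem 4.5.** *For the logistic loss, suppose Assumption 4.1 holds and the support of $Z$ contains $\tau\mathbb B$. Let $g$ be a fixed, finite-valued norm.*

1. *If some $\|z_i\|<\tau$, the worst-case risk over the restricted ball is still $L_n(\beta)+\delta\varphi(\beta)$.*
2. *We have $\sqrt nR_n^{g,\tau}(\beta_*)\leadsto\sigma_g(H)$. If $\sqrt n\hat\delta\to\eta>0$ in probability, then, in Hausdorff distance and in probability,*
$$\sqrt n\big(\Omega_n^{g,\tau}(\hat\delta)-\hat\beta\big)\to\{u:\sigma_g(-\Sigma u)\le\eta\}.$$
3. *Let $B_g=\{\xi:\varphi(\xi)+\varphi(\beta_*)\|\xi\|\le1\}$. Then $cB_g\subset A_g\subset CB_g$, where $c$ and $C$ depend only on $\tau$ and $\|\beta_*\|$.*

For READ with $p=q=2$, part 3 gives
$$\sigma_g(x)^2\asymp x^\top\Gamma^{-1}x,\qquad \Gamma=\Psi_\Lambda+(\beta_*^\top\Psi_\Lambda\beta_*)I_d,\qquad\Psi_\Lambda=(I_d+\Theta\Lambda\Theta^\top)^{-1},$$
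with constants independent of $\Theta$ and $\Lambda$. This is the matrix that defines the READ ellipsoid in linear regression with isotropic covariates (Wang et al., 2025, Proposition 4.1). If $\Theta$ has $m<d$ orthonormal columns, $\Lambda=\lambda I_m$ and $\beta_*\in\mathrm{col}(\Theta)$, the repaired region has aspect ratio of order $\sqrt{1+\lambda}$.

**Remark 4.1.** If $Z$ has a density with support $\tau\mathbb B$, the restriction almost surely affects no observation. Theorem 4.5 then describes the original region. Hence Assumption 4.2(a) cannot be dropped from Theorem 4.1.

## 5 Consequences for Future Populations

In linear regression, alignment improves the coverage of future parameters and sharpens inference for the representation coordinates (Wang et al., 2025, Theorems 5.1 and 5.4). For the unrestricted classification ball, we obtain the following.

**Corollary 5.1.** *Suppose Assumptions 4.1 and 4.2 hold and the radius is calibrated.*

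1. *Let $\beta_e=\beta_*+n^{-1/2}u_e$, where $u_e$ has a fixed law and is independent of the sample. Then*
$$\mathbb P(\beta_e\in\hat\Omega_n)\to\mathbb P\{J(H-\Sigma u_e)\le\eta_\alpha\},$$
*with $H$ independent of $u_e$. The limit does not depend on the cost.*
2. *For the logistic loss and any $x\notin\mathrm{span}(\Sigma\beta_*)$, we have $\sqrt n\,\mathrm{diam}(x^\top\hat\Omega_n)\to\infty$ in probability.*

In the model of Theorem 4.4, $\Sigma\beta_*$ is parallel to $\beta_*$. If $\beta_*\in\mathrm{col}(\Theta)$ and $u_e\perp\mathrm{col}(\Theta)$, the limiting future coverage is therefore $1-\alpha$ already at $\Lambda=0$. Part 2 gives the price of this robustness: when $\mathrm{rank}\,\Theta\ge2$, the projection of the logistic region onto $\mathrm{col}(\Theta)$ never has root-$n$ diameter.

## 6 Discussion

For classifiers, a transport cost can determine the regularizer while having no first-order effect on the confidence region. Conversely, two balls with identical robust objectives can give regions that shrink at different rates.

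The logistic equivalence may set in slowly. For Gaussian covariates, our proof bounds the relative error in Theorem 3.1 on the region by $O_p(1/\sqrt{\log n})$, so the representation can still matter at practical sample sizes. Assumption 4.2(a) also excludes an intercept, which the hinge results allow. Finally, our asymptotic results do not cover costs with $\varphi(\beta_*)\to0$, although Theorem 3.1 applies to them whenever its conditions hold.

---

# SUPPLEMENTARY MATERIAL

## A Proofs of Statements

The proofs use four auxiliary lemmas, which are proved independently in Section B.

### A.1 Proof of Theorem 3.1

For the logistic loss, we first record an identity. If $g(\Delta)<\infty$ and $s=\beta^\top\Delta$, then $\Delta=sv_\beta+\Pi_\beta\Delta$, and so
$$\big|\xi^\top h(z+\Delta;\beta)-\xi^\top h(z+sv_\beta;\beta)\big|=w(\beta^\top z+s)\,|(\Pi_\beta\xi)^\top\Delta|\le\varphi(\Pi_\beta\xi)g(\Delta).\tag{A.1}$$

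*Lower bound.* Let $\beta$ minimize $L_\pi$, and let $\xi\in A_n(\beta)$. It suffices to show that $G_\beta(\xi)\le(\varphi(\beta)+\rho)\,\mathrm{cost}(\pi)$.

For the hinge loss, the function $f(z)=\ell(\beta^\top z)-\ell((\beta+\xi)^\top z)$ is continuous and piecewise affine, with gradients among $0,-\beta,\beta+\xi,\xi$. Thus $|f(z+\Delta)-f(z)|\le(\varphi(\beta)+\rho)g(\Delta)$. Optimality gives $\mathbb E_\pi f(Z+\Delta)\le0$. Since $G_\beta(\xi)=\mathbb P_nf$, the claim follows.

For the logistic loss, optimality gives $\mathbb E_\pi h(Z+\Delta;\beta)=0$. With $S=\beta^\top\Delta$, (A.1) yields
$$G_\beta(\xi)\le\mathbb E_\pi\big[\xi^\top h(Z+Sv_\beta;\beta)+|S|\big]\le(\rho+\varphi(\beta))\,\mathrm{cost}(\pi).$$

*Upper bound.* For each loss we construct a function $\tilde G$ such that $R_n^g(\beta)\le\sup\tilde G$ and
$$\tilde G(\xi)\le\gamma\,G_\beta(\xi/\gamma),\qquad\text{where }\gamma=\gamma(\xi)=\frac{1+\varphi(\Pi_\beta\xi)}{\varphi(\beta)}.\tag{A.2}$$
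This is enough. Indeed, if $\tilde G(\xi)\ge0$, then (A.2) gives $\xi/\gamma\in A_n(\beta)$. Hence $\gamma\varphi(\beta)\le1+\gamma\rho$, that is, $\gamma\le1/(\varphi(\beta)-\rho)$. So (A.2) alone implies that $\{\tilde G\ge0\}$ is bounded and that $\sup\tilde G\le M_n(\beta)/(\varphi(\beta)-\rho)$.

Since $\varphi(\beta)>0$, there is a vector $v_g$ with $\beta^\top v_g=1$ and $g(v_g)=1/\varphi(\beta)$. For the logistic loss, set
$$\tilde G(\xi)=\frac1n\sum_i\inf_s\big\{\xi^\top h(z_i+sv_g;\beta)+|s|/\varphi(\beta)\big\}.$$
Applying (A.1) with $\Delta=sv_g$ gives (A.2). Then $\{\tilde G\ge0\}$ is bounded, and Lemma B.1 with $\mathcal D_i=\mathrm{span}(v_g)$ gives $R_n^g(\beta)\le\sup\tilde G$.

For the hinge loss, put $\mu_i=\beta^\top z_i$ and take $\chi\in[0,1]^n$. Move part of each atom along $v_g$ to margin $1$, and assign weights as follows.

- If $\mu_i\le1$, move the fraction $1-\chi_i$ and give it weight $0$. Give the rest weight $1$.
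- If $\mu_i>1$, move the fraction $\chi_i$ and give it weight $1$. Give the rest weight $0$.

Each weight belongs to $-\partial\ell$ at the resulting margin. So $\beta$ is optimal for this perturbation whenever $\sum_i\chi_i\tilde z_i=0$, where $\tilde z_i=z_i-(\mu_i-1)^+v_g$. The cost is
$$\frac1{n\varphi(\beta)}\sum_i\big\{(1-\chi_i)(1-\mu_i)^++\chi_i(\mu_i-1)^+\big\}.$$
Minimizing it under that constraint is a linear program, feasible at $\chi=0$. By duality, its value is $\sup\tilde G$, where
$$\tilde G(\xi)=\frac1n\sum_i\min\Big\{\frac{(1-\mu_i)^+}{\varphi(\beta)},\ \xi^\top\tilde z_i+\frac{(\mu_i-1)^+}{\varphi(\beta)}\Big\}.$$
Since $|\xi^\top v_g|\le\varphi(\xi)/\varphi(\beta)$, the $i$th minimum is at most
$$\min\{\gamma(1-\mu_i)^+,\ \xi^\top z_i+\gamma(\mu_i-1)^+\}=\gamma\big\{(1-\mu_i)^+-(1-\mu_i-\xi^\top z_i/\gamma)^+\big\}.$$
Averaging over $i$ gives (A.2). ∎

### A.2 Proof of Theorem 4.1

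We claim that for each $\epsilon'>0$ there is a ball $U$ around $\beta_*$, of radius at most $\epsilon'$, with the following property. W.h.p., for all $\beta\in U$, the set $A_n(\beta)$ is bounded and $\Pi_\beta A_n(\beta)\subset2\epsilon'\mathbb B$.

For the hinge loss, Lemma B.2 gives $L_n\ge L_n(\beta_*)+c\epsilon'$ outside $\beta_*+\epsilon'\mathbb B$, w.h.p. The function $L_n$ is Lipschitz with constant $\mathbb P_n\|Z\|$. So w.h.p. $L_n<L_n(\beta_*)+c\epsilon'$ on a small enough ball $U$, and the claim follows.

For the logistic loss, define
$$F_{t,a}(\mu)=(t\mu+a)w(\mu),\qquad\Phi(t,a,\mu)=\sup_s\{F_{t,a}(\mu)-F_{t,a}(\mu+s)-|s|\}.$$
The function $\Phi$ is nonnegative, lower semicontinuous, and convex in $(t,a)$. For $\xi=t\beta+\zeta$ with $\zeta\perp\beta$,
$$G_\beta(\xi)=\xi^\top\bar h_n(\beta)-\mathbb P_n\Phi(t,\zeta^\top Z,\beta^\top Z).\tag{A.3}$$
Since $F'_{t,a}=tk+aw'$,
$$\sup_\mu|tk(\mu)+aw'(\mu)|\le1\ \Rightarrow\ \Phi(t,a,\cdot)\equiv0,\qquad |tk(\mu)+aw'(\mu)|>1\ \Rightarrow\ \Phi(t,a,\mu)>0.\tag{A.4}$$

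Take $\beta=\beta_*$. If $\zeta\ne0$, the pair $(\zeta^\top z,\beta_*^\top z)$ takes every value in $\mathbb R^2$ on the support of $Z$. By (A.4), the integrand in (A.3) therefore vanishes on the whole support exactly when $\xi$ lies in the segment $I=\{t\beta_*:|t|\le1/k_*\}$. Lemma B.3 gives a ball $U$ such that
$$A_n(\beta)\subset I+\epsilon'\mathbb B\quad\text{for all }\beta\in U,\text{ w.h.p.}\tag{A.5}$$
As $\|\Pi_\beta\beta_*\|\le\|\beta-\beta_*\|$ and $k_*\ge1$, the claim follows.

By Lemma B.2, $\hat\beta\in U$ w.h.p. On these events, for all $g\in\mathcal G_K$ and $\beta\in U$,
$$\rho\le2K\epsilon',\qquad|\varphi(\beta)-\varphi(\hat\beta)|\le2K\epsilon',\qquad\varphi(\hat\beta)\ge1/K-K\epsilon'.$$
For small $\epsilon'$, Theorem 3.1 gives the stated relative error. Lemma B.2 supplies $\delta_0$. The final inclusion follows by comparing both profiles with $M_n$ on $U$. ∎

### A.3 Proof of Theorem 4.2

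By Theorem 4.1, it suffices to show that $a_nM_n(\beta_*+n^{-1/2}u)=J(H_n-\Sigma u)+o_p(1)$ uniformly on compact sets.

For the hinge loss, $M_n=L_n-L_n(\hat\beta)$. The claim follows from Lemma B.4 by completing the square.

For the logistic loss, insert $\xi=\pm\beta/k_*$ in (A.3) for a lower bound, and use (A.5) for an upper bound. W.h.p., for $\beta\in U$,
$$|\beta^\top\bar h_n(\beta)|/k_*\le M_n(\beta)\le|\beta_*^\top\bar h_n(\beta)|/k_*+\epsilon'\|\bar h_n(\beta)\|.$$
The Hessian of $L_n$ converges uniformly on compact sets to the continuous Hessian of $L$. Hence $\sqrt n\,\bar h_n(\beta_*+n^{-1/2}u)=H_n-\Sigma u+o_p(1)$ uniformly on compact sets. Since $\epsilon'$ is arbitrary, the claim follows. ∎

### A.4 Proofs of Corollaries 4.1 and 5.1

For every fixed $u$, the law of $J(H-\Sigma u)$ has no atoms. For the logistic loss, this holds because $\mathrm{Var}(\beta_*^\top H)=\mathbb E[\mu_*^2w(\mu_*)^2]>0$. For the hinge loss, it suffices that $H$ is not identically zero. If it were, then $\mu_*\ge1$ almost surely on $\{Z\ne0\}$, and $2\beta_*$ would be a second minimizer of $L$.

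Since $u_e$ is tight and independent of $H_n$, Theorem 4.2 now gives Corollary 5.1(1). Taking $u_e=0$ gives Corollary 4.1(1).

For Corollary 4.1(2), add $n\hat\delta\{\varphi(\beta_*+n^{-1/2}u)-\varphi(\beta_*)\}$ to the expansion in Lemma B.4. This term tends to $0$ for the hinge loss and to $\eta_\alpha\nabla\varphi(\beta_*)^\top u/\varphi(\beta_*)$ for the logistic loss. The objective is convex, so its minimizer is within $o_p(1)$ of the minimizer of the resulting quadratic.

For Corollary 5.1(2), choose $u\perp\Sigma\beta_*$ with $x^\top u\ne0$. By Lemma B.4 and Theorem 4.2, $\hat\beta+n^{-1/2}tu\in\hat\Omega_n$ w.h.p. for each fixed $t$. Since also $\hat\beta\in\hat\Omega_n$, the claim follows. ∎

### A.5 Proof of Theorem 4.3

*Step 1: properties of $r_n$.* For every $\chi\in[0,1]$ and $b\ge0$,
$$\chi\|Z\|\le b\chi\omega+(\|Z\|-b\omega)^+.$$
As in the Neyman–Pearson lemma, choose $b_n\ge0$ and $\chi_n(Z)\in[0,1]$ such that $\chi_n=1$ on $\{\|Z\|>b_n\omega\}$, $\chi_n=0$ on $\{\|Z\|<b_n\omega\}$, and $\mathbb E[\chi_n\omega]=n^{-1/2}$. This pair gives equality above, which proves (4.1).

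For every $t$, the event $\{\|Z\|>t\omega\}$ has positive probability, because $d\ge2$ and $Z$ has full support. A suitable multiple of its indicator gives $r_n\ge tn^{-1/2}$ for large $n$. In the other direction, $\mathbb E\chi_n\le n^{-1/2}$, so
$$r_n^2\le n^{-1/2}\,\mathbb E[\chi_n\|Z\|^2]=o(n^{-1/2}).$$
In particular, $b_n\le\sqrt n\,r_n=o(n^{1/4})$.

*Step 2: upper bound.* For all real $\mu$ and $s$,
$$|w(\mu+s)-w(\mu)|\le\min\{1,\ 2|s|/(1+|\mu|)\}.$$
This is immediate if $2|s|\ge1+|\mu|$. Otherwise, $|w'|\le e^{(1-|\mu|)/2}\le2/(1+|\mu|)$ between $\mu$ and $\mu+s$.

Let $\beta$ minimize $L_\pi$, and put $\mu=\beta^\top Z$ and $S=\beta^\top\Delta$. Then
$$\bar h_n(\beta)=\mathbb E_\pi\big[\{w(\mu)-w(\mu+S)\}Z-w(\mu+S)\Delta\big].$$
We have $\|\Delta\|\le K\hat g(\Delta)$ and $|S|\le\hat\varphi(\beta)\hat g(\Delta)$. Apply the first inequality of Step 1 with $\chi=|w(\mu)-w(\mu+S)|$ and with $1+|\mu|$ in place of $\omega$. For all $\beta\in\hat\Omega_n$ and $b\ge0$, this gives
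$$\|\bar h_n(\beta)\|\le(K+2b\hat\varphi(\beta))\hat\delta+\mathbb P_n\big(\|Z\|-b(1+|\beta^\top Z|)\big)^+.$$
By Lemma B.2, w.h.p. $\hat\Omega_n$ lies in a fixed ball on which $\nabla^2L_n\succeq cI_d$. Since $\bar h_n(\hat\beta)=0$, we obtain w.h.p.
$$\|\beta-\hat\beta\|\le C\Big\{\frac{1+b}{\sqrt n}+\mathbb P_n\big(\|Z\|-b(1+|\beta^\top Z|)\big)^+\Big\}\qquad(\beta\in\hat\Omega_n,\ b\ge0).\tag{A.6}$$

First take $b=n^{1/4}$ and use $(\|Z\|-b)^+\le\|Z\|^2/b$. This gives $\sup_{\hat\Omega_n}\|\beta-\beta_*\|=O_p(n^{-1/4})$. Hence w.h.p. $2b_n\|\beta-\beta_*\|\le1$ on $\hat\Omega_n$, and then
$$\|z\|-2b_n(1+|\beta^\top z|)\le2\{\|z\|-b_n(1+|\beta_*^\top z|)\}.$$
Now take $b=2b_n$ in (A.6). By Chebyshev's inequality, $\mathbb P_n(\|Z\|-b_n\omega)^+$ differs from its mean by $O_p(n^{-1/2})=o_p(r_n)$. The upper bound follows from (4.1).

*Step 3: lower bound.* Put $s=-\mathrm{sgn}(\mu_*)\omega$, with $\mathrm{sgn}(0)=1$, and let $f=\{w(\mu_*+s)-w(\mu_*)\}Z$. The new margin $\mu_*+s$ equals $-\mathrm{sgn}(\mu_*)$. Hence $\|f\|\ge c_0\|Z\|$, where $c_0=w(0)-w(1)>0$. So for one of the $2d$ signed coordinate vectors $x$, the function $\chi=\chi_n\mathbf 1\{x^\top f>0\}$ satisfies
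$$\mathbb E[\chi\,x^\top f]\ge c_0r_n/(2d),\qquad\mathbb E[\chi\omega]\le n^{-1/2}.$$
The corresponding sample means have variances $O(1/n)$ and at most $\mathbb E[\chi\omega^2]/n=o(1/n)$, respectively. Therefore, w.h.p.,
$$\mathbb P_n[\chi\,x^\top f]\ge c_0r_n/(4d),\qquad\mathbb P_n[\chi\omega]\le2n^{-1/2}.$$

Choose $v$ with $\beta_*^\top v=1$ and $\hat g(v)=1/\hat\varphi(\beta_*)$, so that $\|v\|\le K^2$. Put $c_1=\min\{1,\eta_\alpha/4\}$. Let $\pi$ move the fraction $c_1\chi(z_i)$ of atom $i$ by $s(z_i)v$. W.h.p. its cost is at most $2c_1n^{-1/2}/\hat\varphi(\beta_*)\le\hat\delta$, and
$$-x^\top\nabla L_\pi(\beta_*)=x^\top\bar h_n(\beta_*)+c_1\mathbb P_n[\chi\,x^\top f]+c_1\mathbb P_n[\chi\,w(\mu_*+s)s]\,x^\top v\ge cr_n.$$
Here the first and third terms are $O_p(n^{-1/2})=o_p(r_n)$.

The gradient of $L_\pi$ has Lipschitz constant at most $\mathbb E_\pi\|Z+\Delta\|^2$, which is at most $C$ w.h.p. By Lemma B.2, $L_\pi$ has a minimizer. That minimizer belongs to $\hat\Omega_n$ and lies at distance at least $cr_n$ from $\beta_*$. Since $\hat\beta\in\hat\Omega_n$ and $\|\hat\beta-\beta_*\|=o_p(r_n)$, the lower bound follows.

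*Step 4: the examples.* For Gaussian $X$, take $b=C\sqrt{\log n}$ in (4.1) for the upper bound. For the lower bound, take $\chi$ to be a multiple of the indicator of $\{|\beta_*^\top X|\le1,\ \|X\|\ge c\sqrt{\log n}\}$. For small $c$ and large $n$, this event has probability at least $n^{-1/2}$.

For spherical Student $X$, write $X=RV$, with $V$ uniform on the sphere and independent of $R=\|X\|$. As $b\to\infty$, we have $\mathbb P(|\beta_*^\top V|\le1/b)\asymp b^{-1}$ and $\mathbb E(R-b)^+\asymp b^{1-\nu}$. Moreover,
$$\mathbf 1\{|\beta_*^\top V|\le1/(2b)\}(R/2-b)^+\le(\|Z\|-b\omega)^+\le\mathbf 1\{|\beta_*^\top V|\le1/b\}(R-b)^+.$$
So $\mathbb E(\|Z\|-b\omega)^+\asymp b^{-\nu}$, and minimizing in (4.1) gives the stated rate. ∎

### A.6 Proof of Theorem 4.4

The density of $Z$ is $2(1-w(\beta_*^\top z))$ times the standard Gaussian density. Hence $\mu_*$ and $W=\Pi_*Z$ are independent, $\mu_*$ has a positive density, and $W$ is standard Gaussian on $\beta_*^\perp$. It follows that $\Sigma$ preserves $\mathrm{span}(\beta_*)$ and acts as the scalar $\mathbb E|w'(\mu_*)|$ on $\beta_*^\perp$.

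The support function of $\mathcal S$ is the norm
$$N(\vartheta)=\sup_\mu\{|tk(\mu)|+\|\zeta\|\,|w'(\mu)|\},\qquad\vartheta=(t,\zeta)\in\mathbb R\times\beta_*^\perp.$$
Its dual norm $N^*$ has unit ball $\mathcal S$. By Theorem 4.3, for a large constant $C$, the ball $B_n=\beta_*+Cl_nn^{-1/2}\mathbb B$ contains both $\hat\Omega_n$ and $T_n^{-1}(\eta_\alpha\mathcal S)$ w.h.p. All estimates below are uniform over $\beta\in B_n$ and bounded $\vartheta$.

*Step 1: rescaling.* On $B_n$ we have $\nabla^2L_n=\Sigma+O_p(l_nn^{-1/2})$. Therefore $\bar h_n(\beta)=-\Sigma(\beta-\hat\beta)+O_p(l_n^2/n)$. For large $n$, the map $\vartheta\mapsto\xi=t\beta+\Pi_\beta\zeta/l_n$ is a linear bijection onto $\mathbb R^d$. By (A.3),
$$\sqrt n\,G_\beta(\xi)=-\langle\vartheta,T_n(\beta)\rangle-Q_n(\vartheta,\beta)+o_p(1),\tag{A.7}$$
where
$$Q_n(\vartheta,\beta)=\sqrt n\,\mathbb P_n\Phi\big(t,(\Pi_\beta\zeta)^\top Z/l_n,\beta^\top Z\big)\ge0.$$
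W.h.p. $\max_i\|z_i\|\le\log n$. On this event, uniformly in $i$,
$$(\Pi_\beta\zeta)^\top z_i/l_n=\zeta^\top W_i/l_n+o(1),\qquad\beta^\top z_i=\beta_*^\top z_i+o(1).\tag{A.8}$$

*Step 2: if $N(\vartheta)<1$, then $Q_n=o_p(1)$.* Choose $a''>a'>\|\zeta\|$ with $\sup_\mu\{|tk(\mu)|+a''|w'(\mu)|\}\le1$. By (A.4), $\Phi(t,a,\cdot)\equiv0$ for $|a|\le a''$. The expression inside the supremum defining $\Phi$ is 1-Lipschitz in $a$, so $\Phi(t,a,\mu)\le(|a|-a'')^+$. By (A.8), w.h.p.,
$$\sup_{\beta\in B_n}Q_n(\vartheta,\beta)\le\sqrt n\,\mathbb P_n(|\zeta^\top W|/l_n-a')^+.$$
The right side is zero if $\zeta=0$. Otherwise its mean is $O(n^{1/2-a'^2/(2\|\zeta\|^2)})=o(1)$.

Fix $\epsilon'\in(0,1)$. Apply this to a finite subset of $\{N<1\}$ whose convex hull contains $\{N\le1-\epsilon'\}$. Then (A.7) gives, uniformly on $B_n$,
$$\sqrt n\,M_n(\beta)\ge(1-\epsilon')N^*(T_n(\beta))-o_p(1).\tag{A.9}$$

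*Step 3: if $N(\vartheta)>1$, then $Q_n\to\infty$ uniformly near $\vartheta$.* There are $\mu_0\in\mathbb R$ and $y\in\beta_*^\perp$ with $\|y\|<1$ such that $|tk(\mu_0)+(\zeta^\top y)w'(\mu_0)|>1$. By (A.4) and lower semicontinuity, $\Phi\ge c>0$ in a neighborhood of $(t,\zeta^\top y,\mu_0)$.

Take a sufficiently small $r>0$ with $\|y\|+r<1$. By (A.8), every observation in the event
$$E_n=\{|\mu_*-\mu_0|<r,\ \|W/l_n-y\|<r\}$$
then has $\Phi\ge c$, for all $\beta\in B_n$ and all $\vartheta'$ in a fixed neighborhood of $\vartheta$. By independence,
$$\mathbb P(E_n)\ge cn^{-(\|y\|+r)^2/2}\gg n^{-1/2}.$$
Chebyshev's inequality gives $\mathbb P_n(E_n)\ge\mathbb P(E_n)/2$ w.h.p., which proves the assertion.

By compactness, $Q_n\to\infty$ in probability uniformly on $\{N=1+\epsilon'\}\times B_n$. Consider $\beta$ with $T_n(\beta)\in\eta_\alpha\mathcal S$. By (A.7), w.h.p. $G_\beta<0$ on $\{N=1+\epsilon'\}$ for all such $\beta$. The convex set $A_n(\beta)$ contains zero, so in the coordinates $\vartheta$ it lies in $\{N<1+\epsilon'\}$. Thus, uniformly over these $\beta$,
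$$\sqrt n\,M_n(\beta)\le(1+\epsilon')N^*(T_n(\beta))+o_p(1).\tag{A.10}$$

*Step 4: conclusion.* By Theorem 4.1 and calibration, w.h.p.,
$$\{\beta\in B_n:\sqrt nM_n(\beta)\le(1-\epsilon')\eta_\alpha\}\subset\hat\Omega_n\subset\{\beta\in B_n:\sqrt nM_n(\beta)\le(1+\epsilon')\eta_\alpha\}.$$
For small $\epsilon'$, (A.9) and (A.10) give the two inclusions in the theorem. The diameter follows from the block form of $\Sigma$ and $\max|w'|=1/4$, because the extent along $\beta_*$ is only $O_p(n^{-1/2})$. ∎

### A.7 Proof of Theorem 4.5

*Part 1.* The upper bound is (2.1). For the lower bound, take $u$ with $g(u)=1$ and $\beta^\top u=\varphi(\beta)$. Move mass $\epsilon\le1/n$ from a movable atom by $-\delta u/\epsilon$. The cost is $\delta$. Since $\ell(\mu)/|\mu|\to1$ as $\mu\to-\infty$, the increase in risk tends to $\delta\varphi(\beta)$ as $\epsilon\downarrow0$.

*Part 3.* With $\mu=\beta^\top z$ and $s=\beta^\top\Delta$,
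$$h(z+\Delta;\beta)-h(z;\beta)=\{w(\mu+s)-w(\mu)\}z+w(\mu+s)\Delta.\tag{A.11}$$
For $\beta=\beta_*$ and $\|z\|<\tau$, the inner product of (A.11) with $\xi$ has absolute value at most $\{\tau\varphi(\beta_*)\|\xi\|/4+\varphi(\xi)\}g(\Delta)$. This gives the first inclusion.

Conversely, let $\xi\in A_g$. Letting $\Delta\to0$ along rays gives
$$\varphi\big(w(\beta_*^\top z)\xi+w'(\beta_*^\top z)(\xi^\top z)\beta_*\big)\le1\qquad(\|z\|<\tau).$$
At $z=0$, this says $\varphi(\xi)\le2$. For $\xi\ne0$, the choice $z=\tau\xi/(2\|\xi\|)$ then gives
$$\tfrac\tau2\,|w'(\tau\|\beta_*\|)|\,\varphi(\beta_*)\|\xi\|\le3.$$
This proves the second inclusion. In particular, $A_g$ is a compact convex set with zero in its interior.

*Part 2.* We show that for each $\epsilon\in(0,1)$ there is a ball $U$ around $\beta_*$ on which, w.h.p.,
$$(1-\epsilon)\sigma_g(\bar h_n(\beta))\le R_n^{g,\tau}(\beta)\le(1+\epsilon)\sigma_g(\bar h_n(\beta)).\tag{A.12}$$
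Define
$$D_\beta(\xi,z)=\sup_\Delta\big[\xi^\top\{h(z;\beta)-h(z+\Delta;\beta)\}-g(\Delta)\big]\quad\text{for }\|z\|<\tau,$$
and $D_\beta(\xi,z)=0$ otherwise. In Lemma B.1, take $\mathcal D_i=\mathbb R^d$ for movable atoms and $\mathcal D_i=\{0\}$ for the others. Then $\tilde G(\xi)=\xi^\top\bar h_n(\beta)-\mathbb P_nD_\beta(\xi,Z)$. Lemma B.3 applies with $A=A_g$, and shows that w.h.p. $\{\tilde G\ge0\}\subset(1+\epsilon)A_g$ for all $\beta\in U$. Lemma B.1 now gives the upper bound in (A.12).

For the lower bound, put $\Delta'=\Delta+\{(\beta-\beta_*)^\top\Delta\}v_{\beta_*}$, so that $\beta_*^\top\Delta'=\beta^\top\Delta$. Compare (A.11) at $(\beta,\Delta)$ and at $(\beta_*,\Delta')$. The value of $s$ is the same in both. Since $w'$ and $w''$ are bounded, for $\|z\|<\tau$ the two expressions differ by at most $C\|\beta-\beta_*\|\,\|\Delta\|$. The same bound holds for $|g(\Delta')-g(\Delta)|$. Hence every $\xi\in A_g$ satisfies
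$$\xi^\top\{h(z;\beta)-h(z+\Delta;\beta)\}\le(1+C\|\beta-\beta_*\|)g(\Delta)\qquad(\|z\|<\tau).$$
Integrate against any restricted perturbation that makes $\beta$ optimal, maximize over $\xi$, and shrink $U$. This gives the lower bound in (A.12).

Taking $\beta=\beta_*$ in (A.12) gives the limit law. Next, $\sigma_g$ is Lipschitz, positively homogeneous, and at least $c\|\cdot\|$. After shrinking $U$, convergence of the Hessian gives w.h.p.
$$\|\bar h_n(\beta)+\Sigma(\beta-\hat\beta)\|\le\epsilon\|\beta-\hat\beta\|\qquad(\beta\in U).$$
Since $\Sigma\succ0$, the profile on $U$ lies within a factor $1\pm C\epsilon$ of $\sigma_g(-\Sigma(\beta-\hat\beta))$. Finally, $\Omega_n^{g,\tau}(\hat\delta)\subset\Omega_n^g(\hat\delta)\subset U$ w.h.p. by Lemma B.2. As $\epsilon$ is arbitrary, the set convergence follows. ∎

## B Auxiliary Results

### B.1 Duality for Restricted Perturbations

**Lemma B.1.** *For the logistic loss, fix $\beta$ and subspaces $\mathcal D_1,\dots,\mathcal D_n$ on which $g$ is finite. Let $V(r)$ be the infimal cost of perturbations that move atom $i$ by vectors in $\mathcal D_i$ and satisfy $\mathbb E_\pi h(Z+\Delta;\beta)=r$. Define*
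$$\tilde G(\xi)=\frac1n\sum_i\inf_{\Delta\in\mathcal D_i}\{\xi^\top h(z_i+\Delta;\beta)+g(\Delta)\}.$$
*If $\{\tilde G\ge0\}$ is bounded, then $V(0)=\max\tilde G$.*

*Proof.* This is the standard moment duality behind RWPI, with a convenient qualification condition. The function $V$ is nonnegative, convex by mixing, and zero at $\bar h_n(\beta)$. Minimizing atom by atom gives $\tilde G(\xi)=\inf_r\{V(r)+\xi^\top r\}$.

Suppose zero is not interior to $\mathrm{dom}\,V$. By separation, some $\xi\ne0$ satisfies $\xi^\top r\ge0$ on $\mathrm{dom}\,V$. Then $\tilde G(t\xi)\ge0$ for all $t>0$, which contradicts boundedness. So $V$ has a subgradient $-\xi_0$ at zero, and $\tilde G(\xi_0)=V(0)\ge\sup\tilde G$. ∎

### B.2 Localization of Minimizers and Multipliers

**Lemma B.2.** *Suppose Assumption 4.1 holds, and fix $\epsilon,K>0$. There are $c,\delta_0>0$ such that the following hold w.h.p.*

1. *$L_n(\beta)-L_n(\beta_*)\ge c\|\beta-\beta_*\|$ whenever $\|\beta-\beta_*\|\ge\epsilon$.*
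2. *For all $g\in\mathcal G_K$ and all perturbations of cost at most $2\delta_0$, $L_\pi$ attains its minimum, and does so only in $\beta_*+\epsilon\mathbb B$. In particular, $\Omega_n^g(\delta_0)\subset\beta_*+\epsilon\mathbb B$.*

*Proof.* On the sphere $\|\beta-\beta_*\|=\epsilon$, part 1 follows from uniqueness of $\beta_*$ and the uniform law of large numbers. Convexity extends it outside the sphere. There, (2.1) gives
$$L_\pi(\beta)-L_\pi(\beta_*)\ge c\|\beta-\beta_*\|-2K\delta_0(\|\beta-\beta_*\|+2\|\beta_*\|),$$
which is positive if $2K\delta_0(1+2\|\beta_*\|/\epsilon)<c$. ∎

**Lemma B.3.** *For the logistic loss, suppose Assumption 4.1 holds. For $\beta$ near $\beta_*$, let $D_\beta(\xi,z)\in[0,\infty]$ be jointly lower semicontinuous, convex in $\xi$, and zero at $\xi=0$. Suppose that*
$$A=\{\xi:D_{\beta_*}(\xi,z)=0\text{ for all }z\text{ in the support of }Z\}$$
*is bounded. Then for every $\epsilon>0$ there is a ball $U$ around $\beta_*$ such that w.h.p., for all $\beta\in U$,*
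$$\{\xi:\mathbb P_nD_\beta(\xi,Z)\le\xi^\top\bar h_n(\beta)\}\subset A+\epsilon\mathbb B.$$

*Proof.* The set $E=\{\xi:\mathrm{dist}(\xi,A)=\epsilon\}$ is compact. For each $\xi\in E$, there is a support point $z$ with $D_{\beta_*}(\xi,z)>0$. By lower semicontinuity, $D$ is bounded away from zero on a product neighborhood of $(\beta_*,\xi,z)$. The last factor of that neighborhood has positive probability. A finite cover of $E$ and the law of large numbers give $c>0$ and a ball $U$ such that w.h.p. $\mathbb P_nD_\beta(\xi,Z)\ge c$ on $U\times E$.

Next, $\bar h_n(\beta_*)\to0$ in probability, and $\bar h_n$ is Lipschitz with constant $\mathbb P_n\|Z\|^2$. After shrinking $U$, w.h.p. $|\xi^\top\bar h_n(\beta)|<c$ on $U\times E$. The set in the statement is then convex, contains $0\in A$, and misses $E$. It therefore lies in $A+\epsilon\mathbb B$. ∎

### B.3 The Quadratic Expansion of the Empirical Risk

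**Lemma B.4.** *Under Assumptions 4.1 and 4.2, uniformly for $u$ in compact sets,*
$$n\{L_n(\beta_*+n^{-1/2}u)-L_n(\beta_*)\}=-H_n^\top u+\tfrac12u^\top\Sigma u+o_p(1).$$
*Moreover, $\sqrt n(\hat\beta-\beta_*)=\Sigma^{-1}H_n+o_p(1)$.*

*Proof.* We follow the convexity argument of Pollard (1991). The loss is almost surely differentiable at $\beta_*$, so $\mathbb Eh(Z;\beta_*)=0$. For fixed $u$, the quantity
$$\sqrt n\{\ell(\mu_*+n^{-1/2}u^\top Z)-\ell(\mu_*)\}+u^\top h(Z;\beta_*)$$
tends to zero almost surely and is bounded in absolute value by $2\|u\|\|Z\|$. Hence the convex function $n\{L_n(\beta_*+n^{-1/2}u)-L_n(\beta_*)\}+H_n^\top u$ has variance tending to zero. Its mean tends to $u^\top\Sigma u/2$.

Pointwise convergence in probability of convex functions is uniform on compact sets, which gives the expansion. The approximating quadratic is strictly convex, and its minimizer $\Sigma^{-1}H_n$ is tight. By convexity, $\sqrt n(\hat\beta-\beta_*)$ lies within $o_p(1)$ of it. ∎
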